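# The Size of Verifiable Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Baader, Mirman and Vechev proved that every continuous function has ReLU approximations on which interval analysis is almost exact, and asked how large these networks must be. We answer this question, up to logarithmic factors, for Lipschitz functions in every fixed dimension $d\ge 2$. Ordinary approximation with error $\delta$ is known to take $\Theta(\delta^{-d/2})$ weights. We show that this size allows verification against an $L_\infty$-attacker with budget $k$ if and only if $k=O(\sqrt\delta)$. Beyond this threshold, the optimal size grows by a factor $(k/\sqrt\delta)^{d/(2d-1)}$, and it reaches $\delta^{-d^2/(2d-1)}$ when all boxes must be verified. Our construction transfers the *large-spread* condition from tree ensembles to neural networks. Our lower bound holds for every architecture and for arbitrary real weights.

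## 1 Introduction

Proving that a neural network resists adversarial perturbations is expensive, so scalable verifiers compute an over-approximation of its possible outputs. The simplest one is *interval analysis*, which costs about two forward passes and underlies much of certified training [10, 18]. Its precision depends on how the network is written: two networks may compute the same function and receive very different bounds.

Baader, Mirman and Vechev [1] showed that this imprecision does not limit which functions can be approximated. For every continuous $f$ and every $\delta>0$, there is a ReLU network whose interval bounds match the range of $f$ within $\delta$ on every box. They left the required size as an open question. For Lipschitz targets, counting the components of their construction gives $O(\delta^{-2d-1})$ weights, while $\Theta(\delta^{-d/2})$ weights are optimal when verification is not required [25]. To our knowledge, it was not known whether verifiability changes this rate at all. The difficulty is that networks of optimal size decode many bits from a single weight, and interval analysis of such a decoder becomes useless as soon as its input is uncertain.

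We take our approach from tree ensembles. Calzavara et al. [4, 5] keep the thresholds of different trees far apart, so that a perturbed feature affects at most one tree and the trees can be analyzed separately. We use this separation to keep uncertainty away from the decoders. The input space is divided into cells, and cells share a decoder only when the inputs entrusted to that decoder reach just one of them.

**Contributions.** Let $S(\delta,k)$ be the size needed for verifiable approximation with error $\delta$ against an attacker with budget $k$, and let $\lambda=\max\{2,k/\sqrt\delta\}$.

1. We prove that $S(\delta,k)=O\big(\delta^{-d/2}\lambda^{d/(2d-1)}(\log\lambda)^{2d}\big)$. In particular, verifiability costs only a constant factor when $k=O(\sqrt\delta)$ (Sections 3 and 4).

2. We prove that $S(\delta,k)=\Omega\big(\delta^{-d/2}\lambda^{d/(2d-1)}(\log\lambda)^{-1/(2d-1)}\big)$. The optimal exponent in the setting of [1] is therefore $d^2/(2d-1)$, which is strictly larger than $d/2$ (Section 5).

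3. We derive the optimal approximation exponent of monotone networks, and that of verifiable networks whose weights have logarithmically many bits (Section 6).

## 2 Background

The dimension $d\ge2$ is fixed, and all hidden constants depend only on $d$. Distances are measured in the $L_\infty$-norm, vectors are compared coordinatewise, and logarithms have base 2. Table 1 lists the recurring symbols.

| Symbol | Meaning |
|---|---|
| $\mathcal F$ | The 1-Lipschitz functions $[0,1]^d\to[0,1]$ |
| $[l,u]$ | The box $\{x: l\le x\le u\}$ |
| $[R]$ | The set $\{0,\dots,R-1\}$ |
| $\delta$, $k$ | Error in $(0,1]$ and attacker budget in $[0,1/2]$ |
| $\lambda$ | $\max\{2,k/\sqrt\delta\}$ |
| $y^+$, $\mathrm{cl}(y)$ | $\max\{y,0\}$ and $\min\{y^+,1\}$ |

*Table 1: Notation.*

### 2.1 Interval Analysis

A *network* is a directed acyclic graph of inputs and *gates*, one of which is the output. Each gate applies an activation to an affine function of its predecessors, called its *pre-activation*. The *size* is the number of edges plus the number of gates, i.e., the number of weights and biases. In a *ReLU network*, the output gate uses the identity and all other gates use $y\mapsto y^+$.

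Given a box $X=[l,u]$, interval analysis assigns $[l_i,u_i]$ to the $i$-th input. At each gate it scales the incoming intervals by their weights, adds them and the bias, and applies the activation to both endpoints. We write $N^\sharp(X)=[\mathrm{lo}(X),\mathrm{hi}(X)]$ for the interval at the output of $N$. It contains $N(x)$ for all $x\in X$, and it can only grow when $X$ grows.

**Definition 1 (Verifiable Approximation).** A ReLU network $N$ is *$\delta$-precise* for $f$ on a box $X$ if
$$N^\sharp(X)\subseteq\big[\min_X f-\delta,\ \max_X f+\delta\big].$$
It is a *$(\delta,k)$-verifiable approximation* of $f$ if this holds on every box $X\subseteq[0,1]^d$ with sides at most $2k$. We let $S(\delta,k)$ be the least $P$ such that every $f\in\mathcal F$ has such an approximation of size at most $P$.

If $f$ stays above some value on all perturbations of $x$ of norm at most $k$, interval analysis proves the same for $N$ with a loss of at most $\delta$. The case $k=0$ is ordinary uniform approximation. The case $k=1/2$ covers all boxes and is the requirement of [1]. The inner inclusion also stated there follows from $|N-f|\le\delta$.

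### 2.2 Monotone Networks

A *monotone network* has non-negative weights, arbitrary biases, and activations among $\max\{y,0\}$, $\min\{y,0\}$ and $y$. All its pre-activations are non-decreasing functions of the input. The next observation is folklore.

**Lemma 1.** *For every ReLU network $N$ of size $P$, there is a monotone network $\Phi$ on $\mathbb R^{2d}$ of size at most $2P$ such that, for every box,*
$$N^\sharp([l,u])=[\Phi(l,-u),\ \Phi(u,-l)].$$
*Conversely, for every monotone $\Phi$ of size $P$, there is a ReLU network $N$ of size $O(P)$ satisfying this identity.*

*Proof.* Given $N$, replace each node $v$ by two nodes standing for $v$ and $-v$. If $v$ is a ReLU, the second node uses $\min\{y,0\}$. Whenever an edge would have a negative weight, attach it to the opposite copy of its source and change its sign. By induction, the two copies compute $(\mathrm{hi}_v,-\mathrm{lo}_v)$ on input $(u,-l)$, and $(\mathrm{lo}_v,-\mathrm{hi}_v)$ on input $(l,-u)$.

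Given $\Phi$, let $N(x)=\Phi(x,-x)$, where each of the $2d$ arguments first passes through its own identity gate. Implement $\min\{y,0\}$ as $-(-y)^+$ and the identity as $y^+-(-y)^+$. On both expressions, interval analysis applies the intended activation to the two endpoints. The weights of $\Phi$ are non-negative, so lower endpoints are computed from lower endpoints and upper endpoints from upper endpoints. ∎

The function $\mathrm{cl}$ is a monotone network of constant size. Slicing values into unit levels, as in [1], we define for integers $R\ge1$ and $1\le a\le m$:
$$\mathrm{rank}_{R,a}(y_1,\dots,y_m)=\sum_{t=1}^R \mathrm{cl}\Big(\sum_{i=1}^m \mathrm{cl}(y_i-t+1)-a+1\Big).$$
This monotone network has size $O(mR)$. For arbitrary real inputs and every integer $\tau$, it has two properties.

- **(R1)** If $\tau\le R$ and at least $a$ inputs are at least $\tau$, the output is at least $\tau$. Indeed, all terms are non-negative and those with $t\le\tau$ equal 1.
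- **(R2)** If $\tau\ge0$ and fewer than $a$ inputs exceed $\tau$, the output is at most $\tau$. Indeed, the terms with $t>\tau$ vanish.

We write $\mathrm{MAX}_R$ for the case $a=1$ and $\mathrm{MIN}_R$ for the case $a=m$.

### 2.3 Large-Spread Ensembles

A tree ensemble is *large-spread* for budget $k$ if any two thresholds used on the same feature by different trees are more than $2k$ apart [4, 5]. A box with sides at most $2k$ then crosses thresholds of at most one tree per feature. Hence it lies within a single leaf in all but $d$ of the trees.

## 3 Verifiable Approximation by Large-Spread Ensembles

We first turn verifiable approximation into a finite problem about monotone networks. We then use a large-spread ensemble to divide it into sub-problems in which stored data can be decoded safely.

### 3.1 Interpolation Problem

Fix $f\in\mathcal F$. Let $n$ be the power of two with $2/\delta\le n<4/\delta$, and let $g(x)=\lfloor nf(x/n)\rfloor$ for $x\in\{0,\dots,n\}^d$. The function $g$ takes values in $\{0,\dots,n\}$. It is 1-Lipschitz because distances between grid points are integers. Set $w=\lceil5\lambda\sqrt n\rceil$. Since $2kn\le4\lambda\sqrt n$, we have $w\ge 2kn+2$.

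Every integer box $X=[l,u]\subseteq\{0,\dots,n\}^d$ with sides $u_i-l_i\le w$ gives two *queries*:

- a *lower query* $p$, with point $(l,-u)$ and target $\mathrm{val}(p)=\min_X g$;
- an *upper query* $q$, with point $(u,-l)$ and target $\mathrm{val}(q)=\max_X g$.

We use the same letter for a query and its point. A network $\Phi$ *satisfies* $p$ if $\Phi(p)\ge\mathrm{val}(p)$, and it satisfies $q$ if $\Phi(q)\le\mathrm{val}(q)$. It *solves* a set of queries if it satisfies all of them.

If $p$ comes from $[l,u]$ and $q$ from $[l',u']$, then $p-q=(l-u',\,l'-u)$. The distance between the two boxes is thus $\max_j(p_j-q_j)^+$, and the Lipschitz property gives
$$\mathrm{val}(p)-\mathrm{val}(q)\le\max_j\,(p_j-q_j)^+. \tag{1}$$

**Problem 1 (Monotone Interpolation).** Find a small monotone network that satisfies every query.

**Lemma 2.** *A solution of Problem 1 of size $P$ yields a $(\delta,k)$-verifiable approximation of $f$ of size $O(P)$.*

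*Proof.* Apply Lemma 1 to $z\mapsto\Phi(nz)/n$. If $X=[l,u]$ has sides at most $2k$, then $X'=[\lfloor nl\rfloor,\lceil nu\rceil]$ has sides at most $w$, and every point of $X'/n$ is within $1/n$ of $X$. By monotonicity of $\Phi$,
$$\mathrm{hi}(X)\le\tfrac1n\max_{X'}g\le\max_Xf+\tfrac1n,\qquad \mathrm{lo}(X)\ge\tfrac1n\min_{X'}g\ge\min_Xf-\tfrac2n .$$
The claim follows from $2/n\le\delta$. ∎

### 3.2 Spread Families

The next definition isolates what the large-spread condition gives us. Its essential clause is the first, which says that each query reaches exactly one cell.

**Definition 2 (Spread Family).** A *spread family* is a set $Z$ of queries, partitioned into non-empty *groups*. It comes with a set $J\subseteq\{1,\dots,2d\}$ of *active* coordinates, a power of two $R\ge1$ called its *side*, and a *corner* $\kappa(G)\in\mathbb Z^{2d}$ for each group $G$, such that:

- **(S1)** for $z\in Z$, we have $z\ge\kappa(G)$ if and only if $z\in G$;
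- **(S2)** $z_j-\kappa_j(G)<R$ for all $z\in G$ and $j\in J$;
- **(S3)** $p_j\le q_j$ for all $j\notin J$, whenever a lower query $p$ and an upper query $q$ are in the same group;
- **(S4)** $\kappa_i(G)+\kappa_{d+i}(G)=1-R$ for every *active pair*, i.e., whenever $i,d+i\in J$.

For $z\in G$, let $\hat z=z-\kappa(G)$ be its *local coordinates*. Every lower query has $p_i+p_{d+i}\le0$ and every upper query has $q_i+q_{d+i}\ge0$. For an active pair, (S4) therefore gives
$$\hat p_i+\hat p_{d+i}\le R-1\le\hat q_i+\hat q_{d+i}. \tag{2}$$

The *base* $\beta(G)$ is the least target of an upper query in $G$, or $n$ if there is none. By (1) and (S1)–(S3), all queries of $G$ satisfy
$$\mathrm{val}(p)\le\beta(G)+R,\qquad \mathrm{val}(q)\ge\beta(G). \tag{3}$$
When $J=\emptyset$, the first inequality improves to $\mathrm{val}(p)\le\beta(G)$.

**Lemma 3.** *Let $R\ge(2d+1)w$ be a power of two. There are spread families $Z_0,\dots,Z_{2d}$ of side $R$, each with at most $(n/R+2)^d$ groups, such that $\mathrm{rank}_{n,d+1}(\Phi_0,\dots,\Phi_{2d})$ solves Problem 1 whenever each $\Phi_t$ is a monotone network solving $Z_t$.*

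*Proof.* Let grid $t$ cut every feature at the thresholds $tw-\frac12+R\mathbb Z$. Any two thresholds are at least $w$ apart, so the grids form a large-spread ensemble. An interval with integer endpoints and length at most $w$ contains at most one threshold. Hence the box of each query lies within a single cell in at least $d+1$ grids.

Let $Z_t$ contain the queries whose box lies within a cell of grid $t$, grouped by cell, with all coordinates active. Give the cell $o+[R]^d$ the corner $\kappa=(o,\,(1-R)\mathbf 1-o)$. For a lower query, $z\ge\kappa$ says that its box is contained in this cell. For an upper query, it says that its box meets this cell, which within $Z_t$ is equivalent. This proves (S1), and the other conditions are immediate.

Every query is satisfied by at least $d+1$ of the $2d+1$ networks. Properties (R1) and (R2) conclude the proof. ∎

### 3.3 Decoding Within a Spread Family

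By (S1), a monotone network can retrieve both a number and its negative. It can therefore run the bit extraction technique of [2], although bit extraction is not a monotone operation.

**Lemma 4.** *Let $Z$ be a spread family with $K$ groups.*

*(a) For any reals $\omega(G)$, a monotone network of size $O(K)$ outputs $\omega(G)$ on every query of each group $G$.*

*(b) For any positive integers $B_1,\dots,B_m$ and any integers $0\le\Delta_i(G)\le B_i$, a monotone network of size $O(K+\sum_iB_i)$ computes all of $\Delta_1(G),\dots,\Delta_m(G)$ on every query of each group $G$.*

*Proof.* (a) On integer points,
$$I_G(z)=\mathrm{cl}\Big(\sum_{j=1}^{2d}\mathrm{cl}\big(z_j-\kappa_j(G)+1\big)-2d+1\Big)$$
is the indicator of $z\ge\kappa(G)$. Output $\sum_G(\omega(G)+M)I_G(z)-M$, where $M$ makes all the coefficients non-negative. This is correct by (S1).

(b) Write $\Delta_i(G)$ in unary using $B_i$ bits, and concatenate these strings into the binary expansion of an integer $W(G)<2^B$, where $B=\sum_iB_i$. By (a), compute $W_+=W(G)$ and $W_-=-W(G)$. For $t=B-1,\dots,0$, set
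$$\alpha_+=\mathrm{cl}(W_+-2^t+1),\qquad\alpha_-=\mathrm{cl}(W_-+2^t)-1,$$
and then replace $(W_+,W_-)$ by $(W_++2^t\alpha_-,\ W_-+2^t\alpha_+)$. By induction, before step $t$ the value $W_+=-W_-$ is an integer in $[2^{t+1}]$, and $\alpha_+=-\alpha_-$ is bit $t$ of $W(G)$. Each step has constant size and non-negative weights. Finally, each $\Delta_i(G)$ is a sum of $B_i$ bits. ∎

Outside $Z$, these networks may return meaningless values. This is harmless, because (R1) and (R2) put no condition on the remaining inputs of a rank gate.

## 4 Solving the Interpolation Problem

It remains to solve a spread family. We begin with a single tree, then let all the groups share that tree, and finally improve the result for families with a large side.

### 4.1 Solution for a Single Tree

We represent a Lipschitz function by a regression tree whose prediction is the sum of small increments along a path. The shape of the tree does not depend on the function.

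**Lemma 5.** *For every power of two $R$, there are positive integers $B_i$ with $\sum_iB_i=O(R^d)$ and a monotone network $T$ of size $O(R^d)$, with a main input in $\mathbb R^{2d}$ and some auxiliary inputs, such that the following holds. For every 1-Lipschitz $\gamma:[R]^d\to\mathbb Z$, the auxiliary inputs can be set to $\min\gamma$ and to integers $0\le\Delta_i\le B_i$ so that every integer box $Y=[l,u]\subseteq[R]^d$ satisfies*
$$T\big(l,(R-1)\mathbf 1-u\big)\ge\min_Y\gamma,\qquad T\big(u,(R-1)\mathbf 1-l\big)\le\max_Y\gamma .$$

*Proof.* Halve $[R]^d$ recursively, cycling through the features, until single points remain. Let $\rho(C)$ be the number of grid points along the longest side of a node $C$. Pass $t=0,\dots,\log R-1$ through the features splits fewer than $2^{d(t+1)}$ nodes, each with $\rho=R/2^t$. Since $d\ge2$, we get $\sum_C\rho(C)=O(R^d)$.

Set $T_C=0$ at the leaves. Suppose that $C$ is split into $C_0=C\cap\{x_i<\theta\}$ and $C_1=C\cap\{x_i\ge\theta\}$ with $\theta$ an integer, and write $\rho=\rho(C)$. For $b\in\{0,1\}$, use the auxiliary input $\Delta_{C_b}=\min_{C_b}\gamma-\min_C\gamma$, which lies in $\{0,\dots,\rho\}$. On main input $y$, define
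$$v_b=T_{C_b}+\Delta_{C_b},\qquad e_0=\mathrm{cl}(y_{d+i}-R+\theta+1),\qquad e_1=\mathrm{cl}(y_i-\theta+1),$$
$$T_C=\mathrm{MAX}_\rho\big(\mathrm{MIN}_\rho(v_0,v_1),\ \mathrm{MIN}_\rho(v_0,\rho e_0),\ \mathrm{MIN}_\rho(v_1,\rho e_1)\big).$$
This node has size $O(\rho)$. We prove two claims by induction, for all nodes $C$ that meet $Y$.

*On the first input, $T_C\ge\tau:=\min_{Y\cap C}\gamma-\min_C\gamma$.* Note that $\tau\le\rho$. Here $e_0$ indicates $u_i<\theta$ and $e_1$ indicates $l_i\ge\theta$. If $Y$ meets both children, then $v_0,v_1\ge\tau$. If it meets only $C_b$, then $v_b\ge\tau$ and $e_b=1$. In both cases, one of the three minima has both arguments at least $\tau$, and (R1) applies.

*On the second input, $T_C\le\tau:=\max_{Y\cap C}\gamma-\min_C\gamma$.* Note that $\tau\ge0$. Here $e_b$ indicates that $Y$ meets $C_b$. If $Y$ meets $C_b$ then $v_b\le\tau$, and otherwise $\rho e_b=0$. Since $Y$ meets at least one child, each of the three minima has an argument at most $\tau$, and (R2) applies.

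The network $T$ adds $\min\gamma$ to the value at the root. ∎

### 4.2 Basic Construction

The basic construction decodes the increments of the current group and passes them to one shared tree.

**Lemma 6.** *Every spread family with $K$ groups and side $R$ is solved by a monotone network of size $O(K+R^d)$.*

*Proof.* For a query $z$, define $y(z)\in[R]^{2d}$ by $y_j(z)=\hat z_j$ for $j\in J$. For $j\notin J$, let $y_j(z)=0$ if $z$ is a lower query and $y_j(z)=R-1$ if it is an upper query. These vectors satisfy (2) for every $i$. Hence $y(p)$ has the first form in Lemma 5 for a non-empty box $Y(p)$, and $y(q)$ has the second form for a non-empty box $Y(q)$.

If $p$ and $q$ belong to the same group, then (S3) and (1) give
$$\mathrm{dist}(Y(p),Y(q))=\max_j\,(y_j(p)-y_j(q))^+=\max_j\,(p_j-q_j)^+\ge\mathrm{val}(p)-\mathrm{val}(q).$$
Following the Lipschitz extension formula [15], let
$$\gamma_G(x)=\min_{q}\big(\mathrm{val}(q)+\mathrm{dist}(x,Y(q))\big),$$
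where $q$ ranges over the upper queries of $G$. If there are none, let $\gamma_G=n$. This function is integer-valued and 1-Lipschitz. For the queries of $G$, it is at most $\mathrm{val}(q)$ on $Y(q)$ and at least $\mathrm{val}(p)$ on $Y(p)$.

Use Lemma 4 to compute $-\kappa(G)$ and the auxiliary inputs for $\gamma_G$. Give $T$ the main input whose $j$-th coordinate is $z_j-\kappa_j(G)$ for $j\in J$ and $R-1$ otherwise. This input equals $y(q)$ on an upper query and is at least $y(p)$ on a lower query. Since $T$ is monotone, Lemma 5 shows that both are satisfied. ∎

**Complexity.** Combined with Lemma 3, this gives size $O((n/R)^d+R^d)$, which is $O(n^{d/2})$ when $R$ is of order $\sqrt n$. However, the large-spread condition forces $R=\Omega(kn)$, so the shared tree becomes too expensive when $k\gg\sqrt\delta$.

### 4.3 Efficient Construction

For stronger attackers, we divide each group into cells of a smaller side $r$. These cells cannot all share a decoder, because a query may dominate several of their corners. However, distinct vectors with the same coordinate sum are incomparable, so cells whose addresses have the same sum do form a spread family. There are only $O(R/r)$ such sums, and each receives its own decoder. The remaining task is to combine these decoders monotonically.

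**Lemma 7.** *Let $r$ be a power of two and let $h\ge0$ be an integer. Every spread family $Z$ with $K$ groups, active set $J$ and side $R=2^hr$ is solved by a monotone network of size*
$$O\big((h+1)^{|J|}\,(K2^{dh}+2^hr^d)\big).$$

*Proof.* We use induction on $|J|\le2d$, so the hidden constant may grow at each induction step. If $J=\emptyset$, it suffices to output $\beta(G)$, which takes size $O(K)$. Assume now that $J\ne\emptyset$. Vectors indexed by $J$ are padded with zeros when added to a corner.

*Step 1: slicing the family.* For $t=0,\dots,h$, let $R_t=R/2^t$. The *address* of a query $z$ at depth $t$ is
$$a=(\lfloor\hat z_j/R_t\rfloor)_{j\in J}\in[2^t]^J.$$
Call it *balanced* if $a_i+a_{d+i}=2^t-1$ for every active pair. There are at most $2^{dt}$ balanced addresses, and their coordinate sums take at most $d2^t$ values.

Let $Z_{t,s}$ contain the queries whose address at depth $t$ is balanced and has sum $s$. Group them by their original group $G$ and their address $a$, with corner $\kappa(G)+R_ta$.

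Then $Z_{t,s}$ is a spread family with active set $J$ and side $R_t$. For (S1), every query dominates its own corner. Conversely, if $z\in Z_{t,s}$ dominates the corner $\kappa(G)+R_ta$, then $z\in G$ and the address of $z$ is at least $a$. The two addresses have the same sum, so they are equal. Conditions (S2) and (S3) are immediate, and (S4) follows from $1-R+R_t(2^t-1)=1-R_t$.

We have $Z_{0,0}=Z$, and the numbers of groups satisfy
$$\sum_sK_{t,s}\le K2^{dt}. \tag{4}$$

We build one network $\Phi_{t,s}$ solving each non-empty $Z_{t,s}$, in order of decreasing $t$. Each is built once, and its output may be reused. For $t=h$ we apply Lemma 6.

*Step 2: solving pairs of classes.* Fix $t<h$ and $s$. From now on, groups, corners, bases and local coordinates refer to $Z_{t,s}$. If this family has only lower or only upper queries, the constant $n$ or $0$ solves it, so assume it has both.

The *class* of a query is $(\lfloor\hat z_j/R_{t+1}\rfloor)_{j\in J}\in\{0,1\}^J$. Let $b$ be the class of some lower query and $b'$ the class of some upper query. By (2), every active pair satisfies
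$$b_i+b_{d+i}\le1\le b'_i+b'_{d+i}. \tag{5}$$
We find a network $\Psi_{b,b'}$ satisfying all lower queries of class $b$ and all upper queries of class $b'$. There are three cases.

1. *$b=b'$.* By (5), $b_i+b_{d+i}=1$ for every active pair. A query of this class with address $a$ at depth $t$ has the balanced address $2a+b$ at depth $t+1$. All these queries thus lie in $Z_{t+1,s'}$ with $s'=2s+\sum_jb_j$, and we reuse $\Phi_{t+1,s'}$.

2. *$b_j=1$ and $b'_j=0$ for some $j$.* Using Lemma 4(a) for $\beta(G)$ and $-\kappa_j(G)$, let
$$\Psi_{b,b'}=\beta(G)+R_t\,\mathrm{cl}(\hat z_j-R_{t+1}+1).$$
This equals $\beta(G)+R_t$ on class $b$ and $\beta(G)$ on class $b'$, which suffices by (3).

3. *$b\le b'$ and $b\ne b'$.* Restrict each group to the queries under consideration, discard empty groups, and add $R_{t+1}b$ to every corner. Take the side $R_{t+1}$ and the active set $J'=\{j\in J:b_j=b'_j\}$. We check that this is a spread family. The corners have only increased, and each query still dominates its own corner because $b\le b'$, which gives (S1). Condition (S2) is immediate. For $j\in J\setminus J'$ we have $\hat p_j<R_{t+1}\le\hat q_j$, which gives (S3). On a pair active in $J'$, (5) forces $b_i+b_{d+i}=1$, which gives (S4). Since $|J'|<|J|$, the induction hypothesis provides $\Psi_{b,b'}$.

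*Step 3: combining the pairs.* Compute $\beta(G)$ and $-\beta(G)$ by Lemma 4(a), and define
$$\Phi_{t,s}=\beta(G)+\mathrm{MAX}_{R_t}\Big(\mathrm{MIN}_{R_t}\big(\Psi_{b,b'}-\beta(G)\big)_{b'}\Big)_{b}.$$
Here $b$ ranges over the classes of lower queries and $b'$ over the classes of upper queries.

Consider a lower query of class $b$, and let $\tau=\mathrm{val}(p)-\beta(G)$. By (3), $\tau\le R_t$. All arguments of the minimum indexed by $b$ are at least $\tau$, so the query is satisfied by (R1).

Consider an upper query of class $b'$, and let $\tau=\mathrm{val}(q)-\beta(G)$. By (3), $\tau\ge0$. In every minimum, the argument indexed by $b'$ is at most $\tau$, so the query is satisfied by (R2).

*Step 4: counting.* Let $A=K2^{dh}+2^hr^d$. By (4) and Lemma 6, the networks at depth $h$ have total size $O(A)$.

At a depth $t<h$, each family has $O(1)$ pairs of classes. Case 1, Case 2 and Step 3 add size $O(K_{t,s}+R_t)$. Summing over $s$ gives $O(K2^{dt}+R)=O(A)$. Case 3 adds size
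$$O\big((h+1)^{|J|-1}\,(K_{t,s}2^{d(h-t)}+2^{h-t}r^d)\big).$$
By (4), and since $s$ takes at most $d2^t$ values, this sums to $O((h+1)^{|J|-1}A)$. Summing over all depths proves the lemma. ∎

### 4.4 Upper Bound

We now choose $r$ to balance the cost of storing the cells against the cost of the decoders.

**Theorem 1.** *For all $\delta\in(0,1]$ and $k\in[0,1/2]$,*
$$S(\delta,k)=O\big(\delta^{-d/2}\,\lambda^{d/(2d-1)}\,(\log\lambda)^{2d}\big).$$

*Proof.* Let $h=\lceil\frac{2d}{2d-1}\log\lambda\rceil$, and let $r\ge1$ be the least power of two with $R:=2^hr\ge(2d+1)w$. Since $\lambda\le2\sqrt n$, we have $w/2^h=\Theta(\sqrt n\,\lambda^{-1/(2d-1)})=\Omega(1)$. Hence
$$r=\Theta\big(\sqrt n\,\lambda^{-1/(2d-1)}\big),\qquad R=\Theta(\lambda\sqrt n)=O(n).$$
Each family of Lemma 3 has $K=O((n/R)^d)$ groups, so
$$K2^{dh}+2^hr^d=O\big((n/r)^d+2^hr^d\big)=O\big(n^{d/2}\lambda^{d/(2d-1)}\big).$$
Solve each family by Lemma 7 with $|J|=2d$. The rank gate of Lemma 3 has size $O(n)=O(n^{d/2})$. Lemma 2 and $n=\Theta(1/\delta)$ conclude the proof. ∎

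## 5 Lower Bound Result

Our construction uses many decoders, each responsible for a small fraction of the boxes. We now show that some such duplication is unavoidable. As a box grows, each endpoint computed by interval analysis changes sign at most once. On most parts of a long chain of nested boxes, few gates can therefore switch, and few switches decode few bits.

### 5.1 Counting Sign Patterns

We use Warren's bound [23] in the form given by Goldberg and Jerrum [9]: if $Q\ge V$ and $D\ge1$, then $Q$ real polynomials of degree at most $D$ in $V$ variables realize at most $(8eDQ/V)^V$ sign vectors in $\{-,0,+\}^Q$. The next lemma adapts the argument of [9]. The *state* of a gate records whether its pre-activation is negative.

**Lemma 8.** *Fix the graph and the activations of a monotone network $\Phi$ of size at most $V$, where $V\ge2$. Fix inputs $z_1,\dots,z_L$ and reals $\theta_1,\dots,\theta_L$. For each input, prescribe the states of all gates except at most $U$ free ones. Over all weights and biases respecting these prescriptions, the vector of truth values $(\Phi(z_i)>\theta_i)_i$ takes at most $2^{O(VU+V\log(VL))}$ values.*

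*Proof.* Fix $i$ and assign states to the free gates. Replace every activation by the linear piece selected by its state. The pre-activations of the free gates and $\Phi(z_i)-\theta_i$ become polynomials of degree at most $V$ in at most $V$ parameters.

Over all inputs and assignments, we obtain at most $L(U+1)2^U$ polynomials. Their signs determine the true states of the free gates, one at a time in topological order, and hence determine the truth values. Apply Warren's bound after padding the list to $Q=VL4^U$ polynomials. ∎

### 5.2 Hard Functions

The lower bound needs less than Definition 1: precision is only assumed on balls of radius exactly $k$.

**Theorem 2.** *For all sufficiently small $\delta$ and all $k\in[0,1/8]$, there is a non-decreasing $f\in\mathcal F$ with the following property. Every ReLU network that is $\delta$-precise for $f$ on all cubes of side $2k$ in $[0,1]^d$ has size*
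$$\Omega\big(\delta^{-d/2}\,\lambda^{d/(2d-1)}\,(\log\lambda)^{-1/(2d-1)}\big).$$

*Proof.* *Step 1: hiding bits in the target.* Let $Y\subseteq[1/4,3/4]^d$ be a set of points at mutual distance at least $12d\delta$, to be chosen later. For $\sigma\in\{0,1\}^Y$, define
$$f_\sigma(x)=\frac1{2d}\Big(\sum_{i=1}^dx_i+\sum_{y\in Y}\sigma_y\,(6d\delta-\|x-y\|_\infty)^+\Big).$$
At most one term of the second sum is positive at any point, so that sum is 1-Lipschitz. Hence $f_\sigma$ is non-decreasing, and it belongs to $\mathcal F$ when $\delta\le1/6$.

Suppose that every $f_\sigma$ has a network of size at most $P$ that is $\delta$-precise on the cubes of side $2k$. Let $\Phi_\sigma$ be the monotone network given by Lemma 1, of size at most $V=2P$. It computes $\mathrm{hi}([l,u])$ from the input $(u,-l)$.

Let $X$ be any box with sides at most $2k$ and upper corner $y\in Y$. It is contained in the cube $[y-2k\mathbf 1,y]$, and it shares the point $y$ with the cube $[y,y+2k\mathbf 1]$. Both cubes lie in $[0,1]^d$. Since $f_\sigma$ is non-decreasing,
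$$f_\sigma(y)-\delta\le\mathrm{lo}([y,y+2k\mathbf 1])\le\mathrm{hi}(X)\le\mathrm{hi}([y-2k\mathbf 1,y])\le f_\sigma(y)+\delta .$$
The bit $\sigma_y$ contributes $3\delta\sigma_y$ to $f_\sigma(y)$, so
$$\sigma_y=1\iff\mathrm{hi}(X)>\frac1{2d}\sum_iy_i+\frac{3\delta}2. \tag{6}$$
We will also use that there are $2^{O(V\log V)}$ choices for the graph and the activations of $\Phi_\sigma$.

*Step 2: small budgets.* Suppose that $k<2\sqrt\delta$, so $\lambda=2$. Let $Y$ be a grid of $\Theta(\delta^{-d})$ points. Apply (6) with $X=\{y\}$, and Lemma 8 with all gates free. We obtain $|Y|=O(V^2+V\log(V|Y|))$, which gives $V=\Omega(\delta^{-d/2})$ as required.

*Step 3: chains of boxes.* From now on, $k=\lambda\sqrt\delta$. Set
$$m=\big\lceil(\lambda^d/\log\lambda)^{2/(2d-1)}\big\rceil,\qquad\eta=k/m .$$
We have $m\le2\lambda^{4/3}$ and $\lambda\le\delta^{-1/2}$. Thus $\eta\ge\delta^{2/3}/2\ge12d\delta$ for small $\delta$.

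Pack $\lfloor1/(4k)\rfloor^d$ cubic blocks of side $2k$ into $[1/4,3/4]^d$. In each block, take the $m^{d-1}$ *origins* obtained by adding $\eta(a_1,\dots,a_{d-1},0)$ to its lower corner, where $a_i\in[m]$. Each origin $o$ defines a *chain* of boxes and a sequence of *cells*:
$$X_t=[o,\ o+t\eta\mathbf 1]\quad(0\le t\le m),\qquad C_t=o+t\eta\mathbf 1+[0,\eta)^d\quad(0\le t<m).$$
All the cells are disjoint and lie within their blocks. The number of chains is
$$H=\Theta(k^{-d}m^{d-1})=\Theta(\delta^{-d/2}\lambda^{-d}m^{d-1}).$$

In each cell, starting at its lower corner, place a grid with spacing $12d\delta$ and $\lfloor\eta/(12d\delta)\rfloor$ points per side. Let $Y$ be the union of these grids. It is $12d\delta$-separated, and $|Y|=\Theta(Hm(\eta/\delta)^d)=\Theta(\delta^{-d})$. For $y\in Y\cap C_t$, we apply (6) to the box $[o,y]$, which satisfies
$$X_t\subseteq[o,y]\subseteq X_{t+1}.$$

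*Step 4: counting.* The input $(u,-l)$ increases along a chain, so each gate of $\Phi_\sigma$ changes state at most once. For each chain and each gate, record the number of boxes $X_t$ on which the pre-activation is negative. There are at most $(m+2)^{VH}$ possible records, and the record determines every state on every $X_t$.

Call a gate *free* in $C_t$ if its states on $X_t$ and $X_{t+1}$ differ. By monotonicity, every other gate keeps its recorded state on $[o,y]$ for all $y\in C_t$. Each gate is free in at most one cell per chain. Hence at least half of the cells have at most $2V/m$ free gates, and the record determines which cells these are.

Fix the graph, the activations and the record. By (6), Lemma 8 bounds the number of restrictions of $\sigma$ to these cells. The other cells contain at most $|Y|/2$ points. Counting all $\sigma$ and taking logarithms, we get
$$\frac{|Y|}2=O\Big(\frac{V^2}m+VH\log(m+2)+V\log(V|Y|)\Big). \tag{7}$$

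Suppose that $V\le\varepsilon\sqrt m\,\delta^{-d/2}$ with $\varepsilon\le1$. We bound the three terms of (7).

- The first is at most $\varepsilon^2\delta^{-d}$.
- The second is $O(\varepsilon\delta^{-d}m^{d-1/2}\lambda^{-d}\log\lambda)=O(\varepsilon\delta^{-d})$, by the choice of $m$.
- The third is $O(\varepsilon\delta^{-d/2-1/3}\log(1/\delta))=O(\varepsilon\delta^{-d})$, since $\sqrt m=O(\delta^{-1/3})$ and $d\ge2$.

For a sufficiently small constant $\varepsilon$, this contradicts $|Y|=\Theta(\delta^{-d})$. Therefore $P=\Omega(\sqrt m\,\delta^{-d/2})$, which is the claimed bound. ∎

## 6 Consequences

The function $S(\delta,k)$ is non-decreasing in $k$, so the lower bound of Theorem 2 holds for $S(\delta,k)$ for all $k\le1/2$, with a different constant. Together with Theorem 1, it answers the size question of [1] for Lipschitz targets. Below, $\widetilde\Theta$ hides powers of $\log(1/\delta)$.

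**Corollary 1.** *As $\delta\to0$, we have $S(\delta,k)=O(S(\delta,0))$ if and only if $k=O(\sqrt\delta)$. Moreover,*
$$S(\delta,1/2)=\widetilde\Theta\big(\delta^{-d^2/(2d-1)}\big).$$

In the plane, for example, ordinary approximation takes $\Theta(\delta^{-1})$ weights, while verifiability on all boxes takes $\widetilde\Theta(\delta^{-4/3})$. The same exponent governs networks that are monotone by construction.

**Corollary 2.** *The size of monotone networks needed to approximate every non-decreasing $f\in\mathcal F$ uniformly within $\delta$ is $\widetilde\Theta(\delta^{-d^2/(2d-1)})$.*

*Proof.* Let $N$ be a $(\delta,1/2)$-verifiable approximation of $f$, and let $\Phi$ be given by Lemma 1. The monotone network $x\mapsto\Phi(x,0)=\mathrm{hi}([0,x])$ lies between $N(x)\ge f(x)-\delta$ and $f(x)+\delta$. This proves the upper bound.

Conversely, let a monotone network $\Psi$ approximate $f$. Lemma 1 gives a ReLU network of proportional size with $N^\sharp([l,u])=[\Psi(l),\Psi(u)]$. It is $\delta$-precise on every box, so Theorem 2 applies with $k=1/8$. ∎

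Like the optimal networks of [25], those of Theorem 1 use weights with very many bits. With short weights, ordinary approximation is already more expensive, and verifiability adds at most a logarithmic factor.

**Corollary 3.** *For small $\delta$, every $f\in\mathcal F$ has a $(\delta,1/2)$-verifiable approximation of size $O(\delta^{-d})$ whose weights and biases have $O(\log(1/\delta))$ bits. With such parameters, size $\Omega(\delta^{-d}/\log(1/\delta))$ is necessary even for $k=0$.*

*Proof.* Extend $g$ to $[2n]^d$ by clipping each coordinate at $n$. Apply Lemma 5 with $R=2n$, fix the auxiliary inputs as biases, and add $R-1$ to the last $d$ main inputs. The resulting network satisfies the queries of all integer boxes, and its parameters are integers of magnitude $O(n)$. Lemma 2 only adds scalings by $n$ and $1/n$, where $n$ is a power of two.

For the lower bound, the $2^{\Omega(\delta^{-d})}$ functions $f_\sigma$ require distinct networks, and only $2^{O(P\log(P/\delta))}$ networks of size $P$ have such parameters. ∎

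## 7 Related Work

The closest work is the interval approximation theorem of Baader, Mirman and Vechev [1]. Wang et al. [22] simplified its construction, extended it to other activations, and proved that finding such networks is computationally hard. Mirman, Baader and Vechev [17] showed that exact interval certification can be impossible, and proved further limits for one hidden layer. These results do not determine the size of unrestricted networks as a function of $\delta$. Recent universality theorems for certifiably Lipschitz networks [7, 19] concern a different kind of certificate.

The large-spread condition was introduced for majority voting in [5] and extended to real-valued scores in [4]. A recent type system relaxes it to individual predictions [26]. That line of work reduces the running time of exact verifiers for trees, whereas we use the condition to control the precision of interval analysis. Families of $2d+1$ staggered grids go back to Kolmogorov [13]. Medians of several networks are used in [14, 21] to remove errors near cell boundaries.

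The rate $\delta^{-d/2}$ and the balance between stored words and a decoder are due to Yarotsky [25], building on bit extraction [2]. Several other ingredients come from circuit complexity. Recovering negation on inputs of fixed sum is Berkowitz's idea for slice functions [3]. The three minima in Lemma 5 form the classical hazard-free multiplexer [8, 11]. The division into lower and upper classes in Lemma 7 follows Karchmer–Wigderson games [12], whose hazard-free version appears in [11].

Monotone networks with both convex and concave activations are studied in [20], and size bounds for monotone threshold networks appear in [16]. The free gates of our lower bound resemble the unstable ReLUs that Xiao et al. [24] suppress during training. Interval analysis itself is an instance of abstract interpretation, which was applied to neural networks in [6].

## 8 Conclusion

We determined, up to logarithmic factors, how large a ReLU network must be for interval analysis to verify its approximation of a Lipschitz function. The large-spread condition makes verifiability available at constant overhead up to budgets of order $\sqrt\delta$. Stronger attackers force a polynomial overhead, and the exponent for arbitrary boxes is $d^2/(2d-1)$.

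These results concern existence in a fixed dimension $d\ge2$ under exact arithmetic, and they do not provide a training method. The upper bound carries over to every sound verifier at least as precise as interval analysis, while the lower bound is specific to intervals. Natural next steps are to close the logarithmic gap and to decide whether linear relaxations can avoid the overhead.
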